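\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}

\begin{document}

\begin{center}
{\LARGE\textbf{The least degree of rational iterations with prescribed regions of convergence}}
\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textbf{Abstract} Let a finite graph with smooth edges divide the
Riemann sphere into $p$ domains, each edge separating two different domains,
and let one point be marked in each domain. We consider rational iterations of
order $n$ whose basins at the marked points exhaust these domains as
$n\to\infty$. We prove that their least possible degree is $(c+o(1))n$, where
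$c$ is the mass of the least common majorant of the $p$ harmonic measures.
This degree is attained by iterations that satisfy an analogue of the
Karp--Lin error bound for the matrix sector function. Always $c\ge p/2$, and
for any $p\ge3$ marked points exactly one partition has $c=p/2$. Its domains
are the limits in area of the basins of every family of degree $pn/2+o(n)$,
in particular of the Pad\'e family for these points.

\noindent\textbf{Keywords:} matrix sector function; rational matrix iteration;
multipoint Pad\'e approximation; harmonic measure; quadratic differential
\newline\noindent{\small\textbf{2020 AMS subject classifications} 65F60; 41A21; 30C85; 37F10}
\end{quotation}

\section{\textbf{Introduction}}

Fix an integer $p\ge2$. The function $z(z^p)^{-1/p}$ is equal to a $p$th root
of unity in each of $p$ open sectors. Its value at a matrix $A$ is the matrix
sector function, which for $p=2$ is the matrix sign function \cite{hig}.
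Such functions separate the invariant subspaces of $A$ that belong to different
regions of the plane. Extending the work of Kenney and Laub \cite{ken},
Laszkiewicz and Zi\k{e}tak \cite{las} proposed to compute the sector function
by the iterations
\[
x_{l+1}=h_{km}(x_l):=x_l\,r_{km}(1-x_l^p),
\]
where $r_{km}$ is the $[k/m]$ Pad\'e approximant of $(1-t)^{-1/p}$. The
following estimate was conjectured in \cite{las} and proved by Karp and Lin
\cite{kl}; see also \cite{gklz}.

\begin{theorem}\label{th:kl}
If $k\ge m-1\ge0$ and $|1-x_0^p|<1$, then
$|1-x_l^p|\le|1-x_0^p|^{(k+m+1)^l}$.
\end{theorem}

An iteration of this kind has an order, a region of convergence and a degree.
The degree measures the number of linear systems solved in one step in partial
fraction form. We ask how these three are related when the limits and the
regions are arbitrary.

Let $\zeta_1,\dots,\zeta_p\in\C$ be distinct and put $f(z)=\prod_j(z-\zeta_j)$.
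An \emph{iteration of order $n\ge2$} is a rational function $R$ such that
\[
R(z)-\zeta_j=O\bigl((z-\zeta_j)^n\bigr)\quad\text{as }z\to\zeta_j,
\qquad j=1,\dots,p.
\]
Its \emph{basin} $B_j(R)$ is the set of points of the Riemann sphere $\Ch$
whose orbits under $R$ tend to $\zeta_j$.

A \emph{partition} $\Pi$ consists of disjoint connected open sets
$\Omega_j\ni\zeta_j$ in $\Ch$, called cells, whose complement $\Gamma$ is a
finite union of Jordan arcs meeting only at their endpoints. The endpoints are
called vertices, and the arcs without their endpoints are called edges. We
require that each edge be a regular $C^\infty$ curve with different cells on
its two sides. Cells may be multiply connected. Let $s_\Pi$ be the function
equal to $\zeta_j$ in $\Omega_j$. We say that iterations $R_n$ of order $n$
\emph{compute} $s_\Pi$ if, for each $j$, every compact subset of $\Omega_j$ lies
in $B_j(R_n)$ for all large $n$.

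\begin{problem}\label{pr}
How small can $\deg R_n$ be if the iterations $R_n$ compute $s_\Pi$? For which
partition is this degree smallest?
\end{problem}

Let $G_j$ be the Green function of $\Omega_j$ with pole $\zeta_j$, extended by
zero, and let $\omega_j$ be the harmonic measure of $\Omega_j$ at $\zeta_j$.
Write $\omega_1\vee\dots\vee\omega_p$ for the least measure that majorizes
every $\omega_j$, and put
\begin{equation}\label{eq:c}
c(\Pi)=(\omega_1\vee\dots\vee\omega_p)(\Gamma)
=\frac p2+\frac12\sum_{e}|\omega_{i(e)}-\omega_{j(e)}|(e).
\end{equation}
The sum is over all edges, and $i(e),j(e)$ are the indices of the two cells
that border $e$. We call $\Pi$ \emph{balanced} if this sum vanishes. By
symmetry, the $p$ sectors with the roots of unity form a balanced partition.

This paper solves Problem~\ref{pr} asymptotically as $n\to\infty$. The least
degree is $(c(\Pi)+o(1))n$, and it is attained by iterations that satisfy an
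analogue of Theorem~\ref{th:kl} (Theorem~\ref{th:main}). Any $p\ge3$ points
have exactly one balanced partition (Theorem~\ref{th:bal}). Its cells are the
limits in area of the basins of every family of degree $pn/2+o(n)$
(Theorem~\ref{th:pade}). The last statement applies to the \emph{Pad\'e family
of $f$}, by which we mean the quotients $P/Q$ of nonzero pairs of polynomials
of degree at most $pn/2$ with
\begin{equation}\label{eq:pade}
(z-\zeta_j)^n\ \big|\ P-\zeta_jQ,\qquad j=1,\dots,p.
\end{equation}
Such pairs exist because there are more unknowns than equations. For
$f=z^p-1$ the family contains $h_{mm}$ and $h_{m-1,m}$.

Several earlier results bear on the problem. Greco, Iannazzo and Poloni
\cite{gip} proved that the Pad\'e iterations for the sign function and their
reciprocals have the least sum of numerator and denominator degrees for their
order. The Riemann--Hurwitz formula gives $2\deg R-2\ge p(n-1)$, but this
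bound takes no account of the regions. The basins of K\"onig's methods
approach the Voronoi cells of the roots \cite{bh,kal}. Approximation of general
shapes by Julia sets and attracting basins is studied in \cite{lind,fhlt}.
I know of no earlier determination of the degree required by a given order
and given regions.

The equality of normal derivatives that defines a balanced partition is the
symmetry property of Stahl \cite{sta} and of Gonchar and Rakhmanov \cite{gr}.
Buslaev \cite{bus} used it to prove convergence in capacity of multipoint
Pad\'e approximants to piecewise analytic functions. The one-step formula
(\ref{eq:onestep}) below is a result of that kind; what Theorem~\ref{th:pade}
adds is the conclusion about whole orbits. Interpolation nodes adapted to a
given arc were used by Baratchart and Yattselev \cite{by}. The systems of
subharmonic functions used below come from the approach of Eremenko and Sodin
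\cite{es} to value distribution. Passing to the limit in a Riccati equation is
familiar from Heine--Stieltjes theory \cite{mr}, and the link between
Schwarzian derivatives of highly ramified maps and Strebel differentials
appears in the physics paper \cite{ggkm}.

\section{\textbf{Main Results}}

We first fix notation and prove five lemmas. The symbol $\Delta$ denotes the
Laplacian divided by $2\pi$, $\partial=\partial/\partial z$, and $\delta_j$ is
the unit mass at $\zeta_j$. Every boundary point of a cell lies on a boundary
arc. Hence $G_j$ is continuous off $\zeta_j$, $\omega_j$ has no atoms, and
$\Delta G_j=\omega_j-\delta_j$.

Let $\LL(c)$ be the class of subharmonic functions $u\not\equiv-\infty$ in
$\C$ with $u\le c\log^+|z|+O(1)$. Near infinity we replace $u$ by the
subharmonic function $u-c\log|z|$. With this convention $\Delta u$ is a
positive measure of mass $c$ on $\Ch$.

We use standard facts from \cite[Chapter~3]{hor} and \cite{ran}. Subharmonic
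functions that agree almost everywhere are equal. The gradient of a subharmonic
function is in $L^q_{loc}$ for $q<2$, and in $L^2_{loc}$ if the function is
locally bounded. Let $E_n$ be polynomials of degree at most $cn+o(n)$ with
bounded coefficients. Then a subsequence of $n^{-1}\log|E_n|$ tends either to
$-\infty$ locally uniformly, or to some $u\in\LL(c)$ in $L^1_{loc}$. In the
second case the zero counting measures, divided by $n$, tend to $\Delta u$
in $\C$, and $E_n'/(nE_n)\to2\partial u$ in $L^1_{loc}$. Moreover, by Hartogs'
lemma,
\[
\limsup_{n}\max_K\,(n^{-1}\log|E_n|-\varphi)\le\max_K\,(u-\varphi)
\]
for $K\subset\C$ compact and $\varphi$ continuous on $K$.

A \emph{system of mass $c$} is a tuple $(u_1,\dots,u_p)$ of elements of
$\LL(c)\cup\{-\infty\}$ such that, for some $T\in\LL(c)$,
\begin{equation}\label{eq:sys}
\max(u_i,u_j)=T\qquad\text{for all }i\ne j.
\end{equation}
Thus at each point at most one $u_j$ is smaller than $T$. For a pair of
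polynomials $s=(P,Q)$, let $\deg s$ be the larger of the two degrees, let
$\|s\|$ be the sum of the moduli of all coefficients, and put
$E_j(s)=P-\zeta_jQ$.

\begin{lemma}\label{lm:comp}
Let $\|s_n\|=1$ and $\deg s_n\le cn+o(n)$. Every subsequence has a further
subsequence along which $n^{-1}\log|E_j(s_n)|\to u_j$ for all $j$, where
$(u_j)$ is a system of mass $c$ with $\max_{|z|\le1}T=0$.
\end{lemma}

\begin{proof}
Choose a subsequence along which all $p$ limits exist. For $i\ne j$ the pair
$(E_i,E_j)$ is a fixed invertible linear transform of $(P,Q)$. Hence
$\max(|E_i|,|E_j|)$ is comparable with $\max(|P|,|Q|)$, which gives
(\ref{eq:sys}) and $T\le c\log^+|z|$. The maximum of $\max(|P|,|Q|)$ on the
closed unit disc is at least $1/(2\deg s_n+2)$. So $T\not\equiv-\infty$, and
Hartogs' lemma gives $\max_{|z|\le1}T\ge0$.
\end{proof}

\begin{lemma}\label{lm:low}
If the iterations $R_n$ compute $s_\Pi$, then
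$\liminf\deg R_n/n\ge c(\Pi)$.
\end{lemma}

\begin{proof}
Suppose that $\deg R_n/n\to c<\infty$ along a subsequence. Write $R_n=P/Q$ in
lowest terms with $\|(P,Q)\|=1$, and let $(u_j)$ be a limit system. Fix
$\eta>0$ and put $K_j=\{G_j\ge\eta\}$. For large $n$ we have
$K_j\subset B_j(R_n)$ for all $j$. Then, for $i\ne j$, the set $R_n(K_j)$
misses the neighbourhood $K_i$ of $\zeta_i$. Therefore
$E_j/E_i=(R_n-\zeta_j)/(R_n-\zeta_i)$ is holomorphic on $K_j$ and bounded there
by a constant $C$ independent of $n$. It vanishes to order at least $n$ at
$\zeta_j$, so the maximum principle gives
\[
\log|E_j/E_i|\le\log C-n(G_j-\eta)\quad\text{on }K_j.
\]
Letting $n\to\infty$ and then $\eta\to0$, we obtain $u_j\le u_i-G_j$ almost
everywhere in $\Omega_j$. Consequently $u_i=T$ and $u_j\le T-G_j$ there. In
particular no $u_i$ is identically $-\infty$.

Near a finite point of an edge $e$ between $\Omega_i$ and $\Omega_j$, put
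$v=T-u_j-G_j$. This function belongs to $W^{1,1}$, vanishes on the side of
$\Omega_i$, and is nonnegative on the side of $\Omega_j$. Let $t$ be the signed
distance to $e$, positive in $\Omega_j$. Take a test function $\varphi\ge0$
supported near the point, and $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$ and
$\chi''\ge0$ on $(0,1)$. The Laplacian of $\varphi\chi(t/\varepsilon)$ is
$\varepsilon^{-2}\varphi\chi''(t/\varepsilon)+O(\varepsilon^{-1})$. Hence, in a
fixed tubular neighbourhood of a piece of $e$,
\[
\int\varphi\,\chi(t/\varepsilon)\,d\Delta v
\ \ge\ -\frac{C_1}{\varepsilon}\int_{0<t<\varepsilon}v\,dA
\ \ge\ -C_2\int_{0<t<\varepsilon}|\nabla v|\,dA .
\]
The last step follows by integration along the normals. As $\varepsilon\to0$
we get $\int_e\varphi\,d\Delta v\ge0$. Thus
$\Delta T\ge\Delta u_j+\omega_j\ge\omega_j$ on $e$. Since harmonic measures
have no atoms, $\Delta T\ge\omega_1\vee\dots\vee\omega_p$, and so
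$c\ge c(\Pi)$.
\end{proof}

We shall need the following theorem of Eremenko and Sodin \cite{es}; see also
\cite{efs}. \emph{If subharmonic functions $u_1,\dots,u_p,T\not\equiv-\infty$
in a plane domain satisfy (\ref{eq:sys}), then
\[
S:=\sum_ju_j-(p-2)T=T+\min_ju_j
\]
is equal almost everywhere to a subharmonic function.}

\begin{lemma}\label{lm:id}
Let $p\ge3$, and let $(u_j)$ be a system of mass $p/2$ such that
$\Delta u_j\ge\delta_j$ whenever $u_j\not\equiv-\infty$. Then no $u_j$ is
identically $-\infty$, and $S=\log|f|+\mathrm{const}$ almost everywhere.
\end{lemma}

\begin{proof}
If $u_k\equiv-\infty$, then $T=u_j$ for all $j\ne k$. So $\Delta T$ has mass at
least $p-1>p/2$, which is impossible. The subharmonic function $S$ satisfies
$S\le T+u_j\le\log|z-\zeta_j|+O(1)$ near $\zeta_j$, and
$S\le2T\le p\log|z|+O(1)$ near infinity. Hence $S-\log|f|$ is subharmonic off a
finite set and bounded above, so it is constant.
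\end{proof}

In the next lemma we allow weights $a_1,\dots,a_p>0$. Given a partition, put
\[
\mu=a_1\omega_1\vee\dots\vee a_p\omega_p,\quad c=\mu(\Gamma),\quad
\sigma_j=(\mu-a_j\omega_j)|_{\partial\Omega_j},\quad G=\sum_ja_jG_j.
\]
Let $T^*\in\LL(c)$ be determined by $\Delta T^*=\mu$ and
$\max_{|z|\le1}T^*=0$. It is harmonic off $\Gamma$. It is also continuous near
$\Gamma$: since $\mu\le\sum a_j\omega_j$, the continuous function $G$ is there
the sum of $T^*$ and another subharmonic function, and both summands are upper
semicontinuous. The functions
\[
u_j^*=T^*-a_jG_j
\]
form a system of mass $c$. Each edge borders exactly two cells, so
\begin{equation}\label{eq:mass}
\Delta(2T^*-G)=\sum_j(a_j\delta_j+\sigma_j),
\end{equation}
and this measure has mass $2c$. Two cells are called adjacent if they share an
edge. The adjacency graph is connected, because the sphere without the
vertices is connected.

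\begin{lemma}\label{lm:rig}
Assume that one of the following holds:
\begin{itemize}
\item[(i)] the adjacency graph has a cycle of odd length;
\item[(ii)] $p\ge3$, all $a_j=1$, and the partition is balanced.
\end{itemize}
Let $(u_j)$ be a system of mass $c$ such that
$\Delta u_j\ge a_j\delta_j+\sigma_j$ whenever $u_j\not\equiv-\infty$. Then
$u_j=u_j^*+C$ for all $j$, with a single constant $C$.
\end{lemma}

\begin{proof}
Let $U_j$ be the union of all cells and of the edges that border $\Omega_j$.
On this open set $\Delta u_j^*=a_j\delta_j+\sigma_j$. Thus $v_j=u_j-u_j^*$
extends to a subharmonic function in $U_j$, possibly $-\infty$. Near an edge
between $\Omega_i$ and $\Omega_j$ we have, for $k\ne i,j$,
\[
v_k=u_k-T^*\le\max(u_i,u_j)-T^*\le\max(v_i,v_j).
\]
Hence $\max_kv_k$ is subharmonic on $\Ch$ except at the vertices, near which it
is bounded above. It is therefore constant. After subtracting this constant
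from all $u_j$ we may assume that $\max_kv_k=0$.

Call the cell $\Omega_k$ \emph{black} if $v_k\equiv0$ in it, and \emph{white}
if $v_j\equiv0$ in it for all $j\ne k$. We must show that every cell has both
colours. Suppose that $v_j\equiv0$ in $\Omega_k$ for one index $j\ne k$. Then
$T\ge T^*>u_k$ in $\Omega_k$, so (\ref{eq:sys}) gives $u_i=T\ge T^*$ for all
$i\ne k$, and $\Omega_k$ is white. By the maximum principle some $v_j$ vanishes
identically in each cell. So each cell has at least one colour.

If $\Omega_j$ and $\Omega_k$ share an edge $e$, apply the maximum principle to
$v_j$ in $\Omega_j\cup e\cup\Omega_k$. It shows that $\Omega_j$ is black if and
only if $\Omega_k$ is white. Hence, if one cell has both colours, all do.
Otherwise every cell has exactly one colour and adjacent cells have different
colours. Under (i) this is impossible.

It remains to exclude such a colouring under (ii). Lemma~\ref{lm:id}, applied
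to both systems, shows that $2T^*-G=\log|f|+\mathrm{const}$ and that
\[
S=2T^*-G-b
\]
with a constant $b$. In a white cell $\Omega_i$ we have $T=T^*$ and
$u_i=T^*-G_i-b$. Since this cell is not black, $b>0$. In a black cell
$\Omega_k$ we have $u_k=T^*-G_k$. By (\ref{eq:sys}),
$S=u_k+\min_{j\ne k}u_j$, so $\min_{j\ne k}u_j=T^*-b$ almost everywhere in
$\Omega_k$. Thus $T=u_k$ in the part of $\Omega_k$ where $G_k<b$.

Let $H=G$ in the white cells and $H=-G$ elsewhere. Because the partition is
balanced, the harmonic measures cancel in $\Delta H$. Therefore $H=\log|F|$,
where $F$ is a rational function whose zeros are the black points $\zeta_k$ and
whose poles are the white ones, all simple. In particular there are $p/2$ cells
of each colour. Each black cell is a component of $\{|F|<1\}$ containing one
zero, so $F$ maps it conformally onto the unit disc. Hence $\{H\le-b\}$ is a
union of disjoint closed Jordan domains, and
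\[
Y=\{z\in\C:\ H(z)>-b,\ f(z)\ne0\}
\]
is connected. The function $T_0=T^*+\min(H,0)=\frac12(2T^*-G+H)$ is harmonic in
$Y$. By the preceding paragraph,
\[
T=T_0,\qquad\sum_ju_j=pT_0-(H+b)
\]
almost everywhere in $Y$, and hence everywhere in $Y$. So the disjoint open
sets $\{z\in Y:u_j<T_0\}$ cover $Y$, and only one of them is nonempty. But the
$i$th set is nonempty whenever $\Omega_i$ is white. Thus $p/2=1$, a
contradiction.
\end{proof}

Lemma~\ref{lm:rig} determines the size of rational interpolants to $s_\Pi$,
but it allows $o(n)$ poles in a compact part of a cell. A single such pole
could destroy convergence near it. We now remove these poles without lowering
the order.

\begin{lemma}\label{lm:up}
Let $\Pi$ be a partition, let $\varepsilon,\eta>0$, and put
$K_j=\{G_j\ge\eta\}$. For large $n$ there are iterations $R_n$ of order $n$
such that $\deg R_n\le(c(\Pi)+5\varepsilon)n$ and $R_n\to\zeta_j$ uniformly on
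$K_j$ for each $j$.
\end{lemma}

\begin{proof}
\emph{Step 1: an auxiliary cell.} Take a small disc $D$ centred at a point
$\zeta_{p+1}$ of an edge, with $\overline D$ disjoint from $K=\bigcup_jK_j$.
Remove $\overline D$ from the cells and add $D$ as a new cell. Give it the
weight $\varepsilon$, and give the other cells the weight $1$. The adjacency
graph now contains a triangle. The harmonic measures of the old cells do not
increase on $\Gamma\setminus\overline D$, and their masses on $\partial D$ tend
to zero with the radius of $D$. So we may assume that the new weighted
partition has $c\le c(\Pi)+2\varepsilon$.

The assertion is invariant under M\"obius conjugation, so we may also assume
that $\infty\in D$ and that all $p+1$ marked points are finite. For the rest of
the proof $\Gamma,\Omega_j,G_j,G,\mu,\sigma_j,T^*$ refer to the new partition,
while $K$ is kept fixed. Both $\Gamma$ and $K$ are bounded.

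\emph{Step 2: interpolation conditions.} For $j\le p+1$ let $N_j$ be
$(z-\zeta_j)^{\lceil a_jn\rceil}$ times a polynomial with zeros on
$\partial\Omega_j$ whose counting measure, divided by $n$, tends to $\sigma_j$.
Choose these polynomials pairwise coprime, each with at most $\sqrt n$
distinct zeros. Let $N$ be a constant multiple of $\prod_jN_j$. By
(\ref{eq:mass}) we have $\deg N=2cn+o(n)$, and the constant can be chosen so
that
\begin{equation}\label{eq:N}
n^{-1}\log|N|\to2T^*-G
\end{equation}
locally uniformly in $\C$ away from $\Gamma$ and the marked points.

The pairs $s$ with $N_j\mid E_j(s)$ for all $j$ form a $\C[z]$-module $\MM$.
It has the basis $(N,0)$, $(L,1)$, where $L\equiv\zeta_j\pmod{N_j}$ for all
$j$. By Lemmas~\ref{lm:comp} and \ref{lm:rig}, \emph{every} sequence of nonzero
$s\in\MM$ with $\deg s\le cn+o(n)$ satisfies
\begin{equation}\label{eq:all}
n^{-1}\log\bigl(|E_j(s)|/\|s\|\bigr)\to T^*-a_jG_j
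\quad\text{in }L^1_{loc}.
\end{equation}
The constant of Lemma~\ref{lm:rig} is zero here because $T$ and $T^*$ have the
same normalization.

\emph{Step 3: a basis of small norm.} Counting unknowns, we find
$s=(P,Q)\in\MM$ with $\|s\|=1$ and $\deg s\le\frac12\deg N$. Let $\rho$ be the
monic polynomial with a simple zero at each distinct zero of $N$. Then
$t=\rho\cdot(P',Q')$ belongs to $\MM$, and $\|t\|\le e^{O(\sqrt n)}$. Write
$\det(s,t)=NV$, where $V$ is a polynomial of degree $O(\sqrt n)$. With
$E_j=E_j(s)$,
\[
(\zeta_2-\zeta_1)NV=\rho E_1E_2\left(\frac{E_1'}{E_1}-\frac{E_2'}{E_2}\right).
\]
In $\Omega_1$ the last factor, divided by $n$, tends in measure to
$-2\partial G_1$, which is nonzero almost everywhere. So (\ref{eq:N}) and
(\ref{eq:all}) give $n^{-1}\log|V|\to0$ in measure on a disc in $\Omega_1$.
Factorize
\[
V=\gamma\prod_v\ell_v,\qquad\ell_v(z)=\frac{z-v}{\max(1,|v|)}.
\]
Since $|\ell_v(z)|\le1+|z|$, it follows that $|\gamma|\ge e^{-o(n)}$.

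The polynomial $V$ is the determinant of the coordinates of $s,t$ in the basis
of Step~2. Hence, if $V(v)=0$, a constant transformation from $SU(2)$ turns
$s,t$ into two elements of which the first lies in $\ell_v\MM$. Divide that
element by $\ell_v$. This removes the factor $\ell_v$ from $V$. Exact division
of a polynomial of degree $d$ by $\ell_v$ multiplies its norm by at most $d$,
as one sees by dividing from the leading coefficient when $|v|\le1$ and from
the constant term when $|v|>1$. After $O(\sqrt n)$ such steps we obtain
$s_i=(P_i,Q_i)\in\MM$, $i=1,2$, with
\[
\deg s_i\le cn+o(n),\qquad\|s_i\|\le e^{o(n)},\qquad
P_1Q_2-P_2Q_1=\gamma N.
\]

\emph{Step 4: a denominator without zeros on $K$.} Choose polynomials $h$ with
zeros on $\Gamma$ such that $n^{-1}\log|h|\to T^*$ locally uniformly in
$\C\setminus\Gamma$. In $\Omega_j$, $j\le p$, define the holomorphic functions
\[
\alpha_1=-\frac{hE_j(s_2)}{\gamma N},\qquad
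\alpha_2=\frac{hE_j(s_1)}{\gamma N}.
\]
They satisfy $\alpha_1Q_1+\alpha_2Q_2=h$. By (\ref{eq:all}) and Hartogs' lemma,
\begin{equation}\label{eq:bounds}
|E_j(s_i)|\le e^{n(T^*-G_j)+o(n)},\qquad|Q_i|\le e^{nT^*+o(n)}
\end{equation}
on compact subsets of $\Omega_j\setminus\{\zeta_j\}$. Together with
(\ref{eq:N}) and the maximum principle, this gives $|\alpha_i|\le e^{o(n)}$ on
a fixed compact neighbourhood $K'\subset\bigcup_{j\le p}\Omega_j$ of $K$.

We use Runge's theorem in its quantitative form \cite{wal}. There are $C$ and
$\theta<1$, depending only on $K$ and $K'$, such that each $\alpha$ holomorphic
on $K'$ can be approximated on $K$ within $C\theta^m\max_{K'}|\alpha|$ by a
rational function of degree at most $m$. Take $m=\lfloor\varepsilon n\rfloor$,
let $\beta_i$ be the approximant of $\alpha_i$, and put
\[
R_n=\frac{\beta_1P_1+\beta_2P_2}{\beta_1Q_1+\beta_2Q_2}.
\]
Then $\deg R_n\le(c+2\varepsilon)n+o(n)$. By (\ref{eq:bounds}) and the maximum
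principle, the denominator equals $h\cdot(1+o(1))$ on $K$. Thus on $K_j$
\[
R_n-\zeta_j=\frac{\beta_1E_j(s_1)+\beta_2E_j(s_2)}{h\cdot(1+o(1))}.
\]
This function is holomorphic on $K_j$ and vanishes to order at least $n$ at
$\zeta_j$. On $\partial K_j$ its modulus is at most $e^{-nG_j+o(n)}$. So it
tends to zero uniformly on $K_j$.
\end{proof}

We can now answer the first question of Problem~\ref{pr}.

\begin{theorem}\label{th:main}
Let $\Pi$ be a partition with $p\ge2$ cells. All iterations $R_n$ of order $n$
that compute $s_\Pi$ satisfy
\[
\liminf_{n\to\infty}\frac{\deg R_n}{n}\ge c(\Pi).
\]
Conversely, for large $n$ there are iterations $R_n$ of order $n$ and positive
numbers $\eta_n\to0$ such that $\deg R_n/n\to c(\Pi)$ and the following holds.
If $G_j(x_0)\ge\eta_n$, then the sequence $x_{l+1}=R_n(x_l)$ stays in
$\Omega_j$ and
\begin{equation}\label{eq:err}
G_j(x_l)\ge n^l\,G_j(x_0),\qquad l\ge0.
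\end{equation}
In particular these iterations compute $s_\Pi$.
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{lm:low}. For the second, fix $0<\eta<1$ and
put $n'=\lceil n/(1-\eta)\rceil$. For large $n$, Lemma~\ref{lm:up} gives an
iteration $R$ of order $n'$ and degree at most $(c(\Pi)+\eta)n'$ that maps
$\{G_j\ge\eta^2\}$ into $\Omega_j$ for every $j$. The function
$G_j\circ R-n'(G_j-\eta^2)$ is superharmonic in
$\{G_j>\eta^2\}\setminus\{\zeta_j\}$. It is bounded below near $\zeta_j$ and
nonnegative where $G_j=\eta^2$, so it is nonnegative. Consequently
\[
G_j(R(z))\ge n'(1-\eta)G_j(z)\ge nG_j(z)\qquad\text{if }G_j(z)\ge\eta,
\]
and (\ref{eq:err}) follows by induction. Now let $\eta=\eta_n$ tend to zero
slowly enough. Then $\limsup\deg R_n/n\le c(\Pi)$, and the first assertion
shows that the limit exists and equals $c(\Pi)$.
\end{proof}

\textbf{Remark.} Suppose that $\Omega_j$ is simply connected and that $\phi_j$
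maps it conformally onto the unit disc with $\phi_j(\zeta_j)=0$. Then
(\ref{eq:err}) reads
\[
|\phi_j(x_l)|\le|\phi_j(x_0)|^{n^l},
\]
which is the estimate of Theorem~\ref{th:kl} with $\phi_j(x)$ in place of
$1-x^p$. For any partition, let $A$ be a matrix with no eigenvalue on $\Gamma$,
and let $\tau>0$ be smaller than $\sum_jG_j(\lambda)$ for every eigenvalue
$\lambda$. For large $n$ the iteration $X_{l+1}=R_n(X_l)$, $X_0=A$, is then
well defined, and Cauchy's formula gives
$\|X_l-s_\Pi(A)\|\le Ce^{-\tau n^l}$ for $l\ge1$, with $C$ independent of $n$
and $l$.

\medskip
\textbf{Remark.} Let $p\ge3$ and $\zeta_j=j$, and let $\Pi$ consist of the
Voronoi cells, that is, two half-planes and $p-2$ strips. Each of the $p-3$
lines between two strips contributes $1/2$ to $c(\Pi)$. On each of the two
outer lines the harmonic measure of the half-plane dominates, by reflection and
monotonicity, and contributes $1$. So $c(\Pi)=(p+1)/2$. K\"onig's formula of
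order $n$ has the same limiting regions and degree $(p-1)(n-1)+1$, which for
large $p$ is almost twice what is needed.

\medskip
We turn to the second question. The proof of Theorem~\ref{th:kl} in \cite{kl}
rests on a hypergeometric identity which says that the numerator of $h_{km}'$
is a constant multiple of $(1-x^p)^{k+m}$. Formula (\ref{eq:W}) below takes its
place for an arbitrary $f$.

\begin{theorem}\label{th:bal}
Any distinct points $\zeta_1,\dots,\zeta_p$ with $p\ge3$ have exactly one
balanced partition $\Pi^*$. Thus $\Pi^*$ is the unique minimizer of $c(\Pi)$,
and $c(\Pi^*)=p/2$. Its edges are analytic, and $G=\sum_jG_j$ satisfies
$(2\partial G)^2=V^*/f^2$ off $\Gamma$, where $V^*$ is a polynomial of degree
at most $2p-4$.
\end{theorem}

\begin{proof}
Take pairs $(P,Q)$ of norm $1$ and degree at most $pn/2$ that satisfy
(\ref{eq:pade}), and pass to a limit system $(u_j)$. Lemma~\ref{lm:id} applies
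to it. The functions $g_j=T-u_j$ are nonnegative, and at almost every point at
most one of them is positive. For $g=\sum_jg_j$ the lemma gives
\begin{equation}\label{eq:g}
g=2T-\log|f|+C,\qquad g-2g_j=2u_j-\log|f|+C.
\end{equation}
We define $g$ at every point by the first formula. Then $g\ge0$, and both
functions in (\ref{eq:g}) are subharmonic on $\Ch$ away from the marked points.

The function $g-g_j=T+u_j-\log|f|+C$ is nonnegative, so its Laplacian has no
positive atom. As $\Delta u_j\ge\delta_j$, we get $\Delta T(\{\zeta_j\})=0$ and
$\Delta u_j(\{\zeta_j\})=1$. Hence $\Delta g$ and $\Delta g_j$ both have the
atom $-1$ at $\zeta_j$, and the means of $g$ and $g_j$ over small circles about
$\zeta_j$ tend to $+\infty$.

\emph{The differential equation.} The quotient $R=P/Q$ is not constant, since
otherwise (\ref{eq:pade}) would force $\deg(P,Q)\ge(p-1)n$. The nonzero
polynomial $W=P'Q-PQ'=E_j'Q-E_jQ'$ has degree at most $pn-2$ and vanishes to
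order at least $n-1$ at each $\zeta_j$. Therefore
\begin{equation}\label{eq:W}
W=f^{\,n-1}V,\qquad\deg V\le p-2.
\end{equation}
Put $y=1/(R-\zeta_1)$, so that $y'=-W/E_1^2$. By (\ref{eq:W}) and (\ref{eq:g}),
\[
\Phi_n:=\frac{y''}{ny'}\to\frac{f'}{f}-4\partial u_1=-2\partial(g-2g_1)
\quad\text{in }L^1_{loc}.
\]
The function $\Phi_n'/n$ is $n^{-2}$ times a sum of $O(n)$ terms
$\pm(z-a)^{-2}$. So the integral of $|\Phi_n'/n|^{3/4}$ over a bounded set is
$O(n^{-1/2})$. Also $g-2g_1=\pm g$ at almost every point, so the gradients of
these two functions agree up to sign almost everywhere. It follows that
\[
\psi_n:=\Phi_n^2-2\Phi_n'/n\to(2\partial g)^2\quad\text{locally in measure}.
\]
Now $-n^2\psi_n/2$ is the Schwarzian derivative of $y$, and hence of $R$. It
vanishes at infinity, and its only finite poles are double poles at critical
points of $R$. By (\ref{eq:W}), $\deg\psi_n\le4p-4$. Normalizing the
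coefficients and passing to a subsequence, we find a rational function $\psi$
with
\begin{equation}\label{eq:psi}
(2\partial g)^2\,dz^2=\psi\,dz^2\quad\text{almost everywhere}.
\end{equation}
This relation holds in every chart of $\Ch$. It gives $|\nabla g|^2=|\psi|$,
and $\psi\not\equiv0$ because $g$ is not constant.

\emph{The cells.} Away from the marked points $g$ is locally bounded and
subharmonic, so $\nabla g\in L^2_{loc}$. Hence $\psi\,dz^2$ has at most simple
poles there, $\nabla g\in L^3_{loc}$, and $g$ is continuous. Near $\zeta_j$ we
have $\nabla g\in L^q$ for all $q<2$, so the pole of $\psi$ is at most double.
The oscillation of $g$ on small circles about $\zeta_j$ is therefore bounded,
and $g\to+\infty$ at $\zeta_j$.

On the open set $\{0<g<\infty\}$ each quotient $g_j/g$ belongs to
$W^{1,1}_{loc}$ and takes only the values $0$ and $1$, so it is locally
constant. Thus each component has a label $j$ such that $g=g_j$ on it, and near
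$\zeta_j$ the label is $j$. On a component with label $j$ both $g$ and
$-g=g-2g_j$ are subharmonic, so $g$ is harmonic. By the maximum principle every
component of $\{g>0\}$ contains a marked point. Hence there are exactly $p$
components $\Omega_j\ni\zeta_j$, and $g$ is the Green function $G_j$ in
$\Omega_j$.

\emph{The graph.} Let $g(z_0)=0$, and let $m\ge-1$ be the order of
$\psi\,dz^2$ at $z_0$. In a suitable local coordinate $\xi$ we have
$\psi\,dz^2=(d\xi^{(m+2)/2})^2$ \cite[\S6]{str}. The curves
$\operatorname{Re}\xi^{(m+2)/2}=0$ divide a neighbourhood of $z_0$ into $m+2$
sectors. A branch $w=\pm\xi^{(m+2)/2}$ maps each sector onto a half-disc in
$\operatorname{Re}w>0$. By (\ref{eq:psi}), $g$ depends there only on
$\operatorname{Re}w$ and has slope $\pm1$. It is convex, nonnegative, and tends
to zero at $w=0$, so it equals $\operatorname{Re}w$. Thus
\[
g=|\operatorname{Re}\xi^{(m+2)/2}|\quad\text{near }z_0.
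\]
By compactness, $\Gamma=\{g=0\}$ is a finite graph with analytic edges. If both
sides of an edge had the same label $j$, then
$g-2g_j=-|\operatorname{Re}\xi|$ would fail to be subharmonic there. So the
cells form a partition, and $m=-1$ does not occur. The normal derivatives of
$g$ on both sides of an edge equal $|\psi|^{1/2}$, so the partition is
balanced. The only poles of $\psi\,dz^2$ on $\Ch$ are the double poles
$\zeta_j$, which gives $\psi=V^*/f^2$ with $\deg V^*\le2p-4$.

Finally, every balanced partition has $c=p/2$ and $\sigma_j=0$. By
Lemma~\ref{lm:rig}(ii) its Green functions are $T-u_j=g_j$. This proves
uniqueness.
\end{proof}

\textbf{Remark.} The noncritical trajectories of $-\psi\,dz^2$ are closed level
curves of $G$, so it is a Jenkins--Strebel differential. Strebel's theorem
\cite[\S23]{str} decomposes the sphere into $p$ discs of equal perimeter about
the points $\zeta_j$. If every edge of that decomposition separates two
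different discs, it is balanced and hence equals $\Pi^*$. If some edge has the
same disc on both sides, it is not a partition in our sense, and $\Pi^*$ is
different from it.

\medskip
Our last theorem shows that iterations of nearly minimal degree leave no
freedom in the choice of the regions.

\begin{theorem}\label{th:pade}
Let $p\ge3$, and let $\Omega_j$ and $G_j$ belong to $\Pi^*$. Let
$R_n=P_n/Q_n$, where the nonzero pairs $(P_n,Q_n)$ satisfy (\ref{eq:pade}) and
have degree at most $pn/2+o(n)$. Then $R_n$ has order at least $n-o(n)$,
\begin{equation}\label{eq:onestep}
n^{-1}\log|R_n-\zeta_j|\to-G_j\quad\text{in measure on }\Omega_j,
\end{equation}
and the spherical area of the symmetric difference of $B_j(R_n)$ and
$\Omega_j$ tends to zero for each $j$.
\end{theorem}

\begin{proof}
Fix $j$ and translate so that $\zeta_j=0$. Normalize the pairs and drop the
index $n$. By Lemmas~\ref{lm:comp} and \ref{lm:rig},
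$n^{-1}\log|E_i|\to T^*-G_i$ for all $i$. Here $E_j=P$ and
$Q=(E_j-E_i)/\zeta_i$ for $i\ne j$. In $\Omega_j$ we have $E_j/E_i\to0$ in
measure. So $n^{-1}\log|Q|\to T^*$ there in measure, and by compactness also in
$L^1_{loc}$. This proves (\ref{eq:onestep}) and shows that
\begin{equation}\label{eq:der}
R'/(nR)\to-2\partial G_j\quad\text{in }L^1_{loc}(\Omega_j\cap\C).
\end{equation}

Choose $r_0\le1/4$ with $\{|z|\le2r_0\}\subset\Omega_j$. The polynomials
$P/z^n$ and $Q$ have altogether $k=o(n)$ zeros in $|z|<2r_0$. Let $q_1$ and
$q_2$ be the corresponding monic polynomials, and write
\[
R=z^n\,\frac{q_1}{q_2}\,e^{\varphi},
\]
with $\varphi$ holomorphic in this disc. The order of $R$ at $0$ is at least
$n-k$. The harmonic functions $n^{-1}\operatorname{Re}\varphi$ converge in
$L^1$ on the disc. Hence $\operatorname{Re}\varphi\le Cn$ and $|\varphi'|\le Cn$
for $|z|\le r_0$, with $C>0$ independent of $n$. Fix $r\le r_0$ such that
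$Cr\le1/4$ and $r^{1/2}e^{C+1}\le1/2$. Let $D=\{0<|z|<r\}$ and
\[
\Lambda(z)=\sum_b\frac{|z|}{|z-b|},
\]
where $b$ runs over the zeros of $q_1q_2$ with multiplicities. Call $z\in D$
\emph{good} if $\Lambda(z)\le n/4$. At a good point $|q_1|\le1$ and
$|q_2|\ge|z|^ke^{-\Lambda}$. So for large $n$
\begin{equation}\label{eq:good}
0<|R(z)|\le|z|^{n-k}e^{(C+1)n}\le\frac{|z|}2,\qquad
\left|\frac{zR'(z)}{R(z)}\right|\ge n-\Lambda(z)-Crn\ge\frac n2.
\end{equation}

We measure subsets of $D$ by $d\nu=dA/|z|^2$. Let $Z_0$ be the set of points of
$D$ that are not good. The terms of $\Lambda$ that do not exceed $2$ contribute
at most $2k\le n/8$. The $\nu$-integral of $|z|/|z-b|$ over the set where it
exceeds $2$ is finite and independent of $b\ne0$, by scaling; for $b=0$ this
set is empty. Chebyshev's inequality therefore gives $\nu(Z_0)=O(k/n)$.

Let $Z_{l+1}$ be the set of good points that $R$ maps into $Z_l$. By
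(\ref{eq:good}) and the change of variables formula,
\[
(n/2)^2\,\nu(Z_{l+1})\le\deg R\cdot\nu(Z_l).
\]
Since $\deg R=O(n)$, the set $Z=\bigcup_lZ_l$ satisfies
$\nu(Z)\le2\nu(Z_0)\to0$. The orbit of a point of $D\setminus Z$ consists of
good points, so it tends to $0$.

Now fix $\varepsilon>0$. The function $\partial G_j$ has isolated zeros. By
(\ref{eq:onestep}) and (\ref{eq:der}) there is $\tau>0$ such that, for large
$n$, we have $R(z)\in D$ and $|R'(z)/R(z)|\ge\tau n$ for all $z\in\Omega_j$
outside a set of spherical area at most $\varepsilon$. Those of these points
that $R$ maps into $Z$ have Euclidean area at most
$\deg R\cdot\nu(Z)/(\tau n)^2$, which tends to zero. The others belong to
$B_j(R)$. Hence the spherical area of $\Omega_j\setminus B_j(R_n)$ tends to
zero. This holds for every $j$. Since the basins are disjoint and $\Gamma$ has
area zero, the area of $B_j(R_n)\setminus\Omega_j$ tends to zero as well.
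\end{proof}

\textbf{Remark.} Theorem~\ref{th:pade} allows exceptional starting points of
small total area. Theorem~\ref{th:main}, applied to $\Pi^*$, gives a family of
the same asymptotic degree which, for large $n$, has no exceptional points in a
given compact subset of the cells. The proofs of both theorems use compactness
and give no explicit bounds for the terms $o(n)$.

\begin{thebibliography}{99}

\bibitem{by} L. Baratchart, M. Yattselev, Convergent interpolation to Cauchy
integrals over analytic arcs, Found. Comput. Math. 9 (2009), 675--715.

\bibitem{bh} X. Buff, C. Henriksen, On K\"onig's root-finding algorithms,
Nonlinearity 16 (2003), 989--1015.

\bibitem{bus} V. I. Buslaev, Convergence of multipoint Pad\'e approximants of
piecewise analytic functions, Sb. Math. 204 (2013), 190--222.

\bibitem{efs} A. Eremenko, B. Fuglede, M. Sodin, On the Riesz charge of the
lower envelope of $\delta$-subharmonic functions, Potential Anal. 1 (1992),
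191--204.

\bibitem{es} A. Eremenko, M. Sodin, The value distribution of meromorphic
functions and meromorphic curves from the point of view of potential theory,
St. Petersburg Math. J. 3 (1992), 109--136.

\bibitem{fhlt} C. Fisher, A. Hill, K. Lazebnik, P. Thompson, Simultaneous
approximation by attracting basins, arXiv:2605.09903 (2026).

\bibitem{ggkm} M. R. Gaberdiel, R. Gopakumar, B. Knighton, P. Maity, From
symmetric product CFTs to $\mathrm{AdS}_3$, J. High Energy Phys. 05 (2021), 073.

\bibitem{gklz} O. Gomilko, D. B. Karp, M. Lin, K. Zi\k{e}tak, Regions of
convergence of a Pad\'e family of iterations for the matrix sector function and
the matrix $p$th root, J. Comput. Appl. Math. 236 (2012), 4410--4420.

\bibitem{gr} A. A. Gonchar, E. A. Rakhmanov, Equilibrium distributions and
degree of rational approximation of analytic functions, Math. USSR-Sb. 62
(1989), 305--348.

\bibitem{gip} F. Greco, B. Iannazzo, F. Poloni, The Pad\'e iterations for the
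matrix sign function and their reciprocals are optimal, Linear Algebra Appl.
436 (2012), 472--477.

\bibitem{hig} N. J. Higham, Functions of Matrices: Theory and Computation,
SIAM, Philadelphia, 2008.

\bibitem{hor} L. H\"ormander, Notions of Convexity, Birkh\"auser, Boston, 1994.

\bibitem{kal} B. Kalantari, Polynomial root-finding methods whose basins of
attraction approximate Voronoi diagram, Discrete Comput. Geom. 46 (2011),
187--203.

\bibitem{kl} D. B. Karp, M. Lin, Convergence analysis of a Pad\'e family of
iterations for the matrix sector function, arXiv:1102.3957 (2011).

\bibitem{ken} C. Kenney, A. J. Laub, Rational iterative methods for the matrix
sign function, SIAM J. Matrix Anal. Appl. 12 (1991), 273--291.

\bibitem{las} B. Laszkiewicz, K. Zi\k{e}tak, A Pad\'e family of iterations for
the matrix sector function and the matrix $p$th root, Numer. Linear Algebra
Appl. 16 (2009), 951--970.

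\bibitem{lind} K. A. Lindsey, Shapes of polynomial Julia sets, Ergodic Theory
Dynam. Systems 35 (2015), 1913--1924.

\bibitem{mr} A. Mart\'{\i}nez-Finkelshtein, E. A. Rakhmanov, Critical measures,
quadratic differentials, and weak limits of zeros of Stieltjes polynomials,
Comm. Math. Phys. 302 (2011), 53--111.

\bibitem{ran} T. Ransford, Potential Theory in the Complex Plane, Cambridge
University Press, Cambridge, 1995.

\bibitem{sta} H. Stahl, Orthogonal polynomials with complex-valued weight
function I, II, Constr. Approx. 2 (1986), 225--240, 241--251.

\bibitem{str} K. Strebel, Quadratic Differentials, Springer, Berlin, 1984.

\bibitem{wal} J. L. Walsh, Interpolation and Approximation by Rational
Functions in the Complex Domain, 5th ed., Amer. Math. Soc., Providence, 1969.

\end{thebibliography}

\end{document}
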